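# Efficiency-Risk Tradeoffs in Dynamic Oligopoly Markets with Any Number of Agent Types

Claude

*Autonomous unpublished manuscript*

### – tail exponents under Gaussian loads and a limiting Pareto front

## Abstract

We study the load scheduling market of Huang, Roozbehani and Dahleh, in which agents arrive at random, buy or sell a resource at marginal cost, and must meet deadlines of at most $L$ periods. For $L=2$, an upper bound and simulations suggested that cooperation raises efficiency but makes large demand spikes more likely. We prove this tradeoff for every $L$, provided that loads are Gaussian and the probability $\gamma$ that no flexible agent is present is less than $1/(16L^{12})$. The comparison is with any stable linear Markov perfect equilibrium, and such an equilibrium exists. For small $\gamma$, the two markets exchange their risk ranking at spikes of order $\sqrt{\log(1/\gamma)}$. Some condition is needed: for $L=2$, the cooperative tail exponent is worse at all arrival rates exactly when the variance of flexible loads is at most $11$ times that of inflexible loads.

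We also determine, in the limit $\gamma\to0$, the exact Pareto front between demand variance and the probability of a spike of order $\gamma^{-1/4}$. This result covers all stationary causal strategies, linear or not, and non-degenerate loads with finite fourth moments.

## 1. Introduction

A consumer who can postpone part of a load helps to smooth the aggregate demand for a resource. The postponed work must still be done by its deadline. If no other flexible consumer is present at that time, it reaches the supplier all at once. Flexibility can therefore lower the average cost of a market and also create its largest spikes.

Huang's thesis [1] examines this effect in a dynamic oligopoly with $L$ agent types; see also the journal article with Roozbehani and Dahleh [2]. Its central conclusion is that a cooperative market is more efficient than a non-cooperative one but has a heavier demand tail. For $L=2$, the thesis computes both strategies and bounds the risk from above [1, Propositions 1–3]. Upper bounds cannot rank two tails, and the ranking itself comes from simulation. For general $L$, it assumes that every type arrives in every period and replaces risk by the variance of the backlog. Its Pareto front [1, Proposition 5] concerns this surrogate system.

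Later work has treated neighboring questions. Burra, Singh and Kuri [3, 4] find optimal and equilibrium schedules with waiting costs, again for two-period deadlines. Nakahira, Ferragut and Wierman [5] find minimum-variance distributed schedulers for general deadlines and study the tradeoff between service variance and backlog variance. Chen, Gan, Low and Wierman [6] prove concentration bounds for a model predictive scheduler. We know of no earlier proof of the tail ranking for general $L$, and of no Pareto front for the spike probability in this model.

In this work we keep the random arrivals, the hard deadlines and the original risk measure. The governing parameter is the probability $\gamma$ that no agent is able to postpone. There are two main results.

First, we prove the tradeoff for every $L$, for Gaussian loads and $\gamma<1/(16L^{12})$ (Proposition 3). The cooperative tail is computed exactly on the logarithmic scale and grows heavier without bound as $\gamma\to0$. Every stable linear equilibrium obeys a tail bound that is independent of the arrival rates. Proposition 4 locates, for small $\gamma$, the spike size at which the ranking changes. Proposition 5 shows that the tradeoff can fail when $\gamma$ is large.

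Second, we find the limit as $\gamma\to0$ of the Pareto front over all stationary causal strategies (Proposition 6). It is the value of a one-dimensional variational problem, and the cooperative market is its riskiest point.

Several ideas come from elsewhere. Conditioning on the arrivals, and attributing spikes to the absence of flexible agents, are from [1]. Our construction of the equilibrium is similar in spirit to that of Fiechtner and Blanchet [7], who use the absence of price manipulation to obtain a priori bounds in a finite-horizon trading game. The step from monotonicity to dissipation goes back to Minty [8]. The link between ergodic control and Schrödinger ground states is classical [9], and Leighton et al. [10] use ground states to describe a different Pareto front. Our lower bound on the front uses limits of occupation measures, as in [11], and Huber's variational form of the Fisher information [12].

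Section 2 describes the model. Section 3 compares the two market architectures, Section 4 gives the Pareto front, and Section 5 concludes. Proofs are in the Appendix.

## 2. System Model

### 2.1 Agent Arrival Process and Pricing

Fix $L\ge2$. In period $t\in\mathbb Z$, an agent of type $l\in\{1,\dots,L\}$ arrives if $h_l(t)=1$, which has probability $q_l$. It stays for $l$ periods and must consume a net amount $d_l(t)$. This load has mean $\mu_l$, variance $\sigma_l^2>0$ and a finite fourth moment. All these inputs are independent, and their laws do not depend on $t$. Except in Proposition 1, we assume $0<q_1\le1$ and $0<q_l<1$ for $l\ge2$. Put
$$A(t)=\sum_l h_l(t)d_l(t),\qquad m=\mathbb E A(t),\qquad S_r=\sum_{l\le r}\sigma_l^2,\qquad S=S_L .$$

An agent is indexed by $i=(l,\tau)$, where $\tau$ counts its remaining periods, including the current one. It is *flexible* if $\tau\ge2$. The *configuration* $o(t)$ is the set of indices present. Agent $i$ has backlog $x_i$, demands $u_i$, and carries $y_i=x_i-u_i$ into the next period. The deadline requires $y_i=0$ when $\tau=1$. As in [1], loads and demands may be negative.

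We write $X,U,Y$ for the sums of $x_i,u_i,y_i$, so that
$$X(t)=Y(t-1)+A(t),\qquad Y(t)=X(t)-U(t).$$
Production costs $U^2/2$, and the price is the marginal cost $U$.

A period without a flexible agent is a *gap*. Period $t$ is a gap exactly when $h_l(t-j)=0$ for all $l\ge2$ and $0\le j\le l-2$. Its probability is
$$\gamma=\prod_{l=2}^L(1-q_l)^{l-1}.$$
At a gap $Y=0$. In any other period, any value of $Y$ can be implemented by assigning it to one flexible agent.

### 2.2 Market Architectures

A *linear strategy* has the form $u=F_ox+g_o$, with $u_i=x_i$ for inflexible agents. The *zero-load market* has the same arrivals, but $d\equiv0$.

**Definition 1 (Stable linear equilibrium).** A linear strategy is a Markov perfect equilibrium (MPE) if, in every state, each flexible agent's demand minimizes its expected remaining payment, given the other current demands and given that everyone follows the strategy afterwards. It is *stable* if $\mathbb E|x(t)|^2\to0$ from every initial state when $u=F_ox$ is used in the zero-load market.

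**Definition 2 (Admissible strategy).** Let $\mathcal F_t$ be generated by the inputs and demands up to period $t$. A demand process is *admissible* if it meets the deadlines, is jointly stationary with the inputs, has $\mathbb EU^2<\infty$, and the inputs after $t$ are independent of $\mathcal F_t$.

Admissible strategies may be nonlinear, randomized and history dependent. The cooperative market uses one that minimizes $\mathbb EU^2$. The non-cooperative market follows the stationary process of a stable linear MPE. Superscripts $c$ and $nc$ refer to these two markets.

### 2.3 Welfare Metrics

Every admissible strategy has $\mathbb EU=m$ (Appendix A.1). The efficiency $-\frac12\mathbb EU^2$ of [1] is therefore a decreasing function of the variance. We measure inefficiency and risk by
$$V=\operatorname{Var}U,\qquad R(M)=\Pr(U>m+M).$$
A strategy has *tail coefficient* $v$ if $M^{-2}\log R(M)\to-1/(2v)$ as $M\to\infty$. A larger $v$ means a heavier tail. We write $Q$ for the upper tail of the standard normal law.

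## 3. Tradeoff Analysis for General $L$

### 3.1 Equilibrium Strategy and Optimal Cooperative Strategy

We do not have a formula for the equilibrium when $L\ge3$. We control it instead through the quadratic form
$$\Phi(x)=\Big(\sum_i x_i\Big)^2+\sum_i x_i^2 .$$

**Proposition 1 (Equilibria are dissipative).** *For every $L\ge2$ and $q\in[0,1]^L$ there is a stable linear MPE. Every stable linear MPE satisfies*
$$\Phi(F_ox)+\Phi(x-F_ox)\le\Phi(x)\qquad\text{for all }o,x, \tag{1}$$
*and $|g_o|\le C_L\max_l|\mu_l|$, where $C_L$ depends only on $L$.*

*Proof.* See Appendix A.2.

Inequality (1) holds along every sequence of arrivals, however unlikely. This is what allows us to bound tails, which mean-square stability would not do.

For the cooperative market, let $N(t)$ be the largest type arriving at $t$, with $N(t)=1$ if nobody arrives. Let $r(t)$ be the longest remaining stay among the agents present, with $r(t)=1$ in an empty market. Then $r(t)=\max\{r(t-1)-1,N(t)\}$, and gaps are the periods with $r(t)=1$. Write $r^+=\max\{r-1,N\}$, and consider the equations
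$$k_1=1,\qquad k_r=\frac{\bar k_r}{1+\bar k_r}\quad(r\ge2),\qquad\text{where }\bar k_r=\mathbb E\,k_{r^+}. \tag{2}$$

**Proposition 2 (Optimal cooperative strategy).** *Equations (2) have a nonincreasing solution with $0<k_r\le1/r$. For suitable constants $g^c_r$, the unique optimal aggregate demand is*
$$U^c(t)=k_{r(t)}X(t)+g^c_{r(t)}.$$
*Moreover $k_L\le\sqrt\gamma$. For fixed $L$, as $\gamma\to0$, we have $k_2\to0$ and $k_L\sim\sqrt\gamma$.*

*Proof.* See Appendix A.3.

### 3.2 Welfare Impacts

Put $\Pi_1=1$ and $\Pi_r=\prod_{j=2}^r(1-k_j)$.

**Proposition 3 (Efficiency-risk tradeoff for every $L$).** *Suppose that the loads are Gaussian. The cooperative market and every stable linear MPE have tail coefficients, and*
$$v^{nc}\le2L^4S,\qquad v^c=\sum_{r=1}^{L-1}\Pi_r^2S_r+\frac{\Pi_L^2S}{k_L(2-k_L)}\ \ge\ \frac{S}{2L^2\sqrt\gamma}. \tag{3}$$
*For fixed $L$, $v^c\sim S/(2\sqrt\gamma)$ as $\gamma\to0$. If $\gamma<1/(16L^{12})$, then, whatever the means and variances of the loads,*
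$$V^c<V^{nc}\qquad\text{and}\qquad\lim_{M\to\infty}\frac{R^c(M)}{R^{nc}(M)}=\infty .$$

*Proof.* See Appendix A.4.

**Remark 1 (Long deadlines).** If all arrival rates equal $q$, then
$$\frac{v^c}{v^{nc}}\ge\frac{(1-q)^{-L(L-1)/4}}{4L^6}.$$
The condition on $\gamma$ holds once $q\ge(24\log L+6)/(L(L-1))$. For $L=24$ it suffices that $q\ge0.15$. With long deadlines, the tradeoff thus does not require high arrival rates.

The next result compares the risks at finite thresholds.

**Proposition 4 (Where the ranking changes).** *Fix $L$ and Gaussian load distributions. There are constants $c,C,\gamma_0>0$ such that, for all arrival rates with $\gamma\le\gamma_0$ and every stable linear MPE,*
$$c\sqrt\gamma\le V^c\le C\sqrt\gamma,\qquad c\le V^{nc}\le C,$$
*and*
$$R^c(M)<R^{nc}(M)\quad\text{for }1\le M\le c\sqrt{\log(1/\gamma)},$$
$$R^c(M)>R^{nc}(M)\quad\text{for all }M\ge C\sqrt{\log(1/\gamma)} .$$

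*Proof.* See Appendix A.5.

For two types, the tail coefficients can be compared at all parameter values.

**Proposition 5 (Exact comparison for $L=2$).** *Let $L=2$ and let the loads be Gaussian. Put $a=1/(2+2\sqrt{1-q_2/2})$ and $\alpha=1/(1+\sqrt{1-q_2})$. Then*
$$v^c=\frac{\sigma_1^2+\alpha^2\sigma_2^2}{1-\alpha^2},\qquad v^{nc}=\max\left\{\frac{\sigma_1^2+4a^2\sigma_2^2}{1-a^2},\ \frac{(1-a)\sigma_1^2+(1-3a+4a^2)\sigma_2^2}{1+a}\right\}.$$
*If $\sigma_2^2\le11\sigma_1^2$, then $v^c>v^{nc}$ for all $q_2\in(0,1)$. If $\sigma_2^2>11\sigma_1^2$, then $v^c<v^{nc}$ for all sufficiently small $q_2$.*

*Proof.* See Appendix A.6.

In the last case cooperation improves both the variance and the tail, so there is no tradeoff between the two architectures.

## 4. General $L$ Analysis: Fundamental Tradeoff

We now ask how much efficiency must be given up, under any admissible strategy, to reduce the risk. The loads need not be Gaussian.

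Fix $L$ and the load distributions. Let the arrival rates vary along a sequence for which $\gamma\to0$ and $\operatorname{Var}A(t)\to s^2$. Necessarily $s>0$, since $\max_l q_l\to1$. For $\psi\in H^1(\mathbb R)$ define
$$\mathcal H(\psi)=\int\big(s^4\psi'(y)^2+y^2\psi(y)^2\big)\,dy,$$
and for $z>0$ and $0<\delta<1$ let
$$\mathcal E(z,\delta)=\min\Big\{\mathcal H(\psi):\ \int\psi^2=1,\ \int_z^\infty\psi^2\le\delta\Big\}.$$

**Proposition 6 (Limiting Pareto front).** *Along such a sequence, the following hold.*

1. *For all $z>0$ and $0<\delta<1$,*
$$\gamma^{-1/2}\inf\big\{V:\ \text{admissible strategies with }R(z\gamma^{-1/4})\le\delta\gamma\big\}\longrightarrow\mathcal E(z,\delta).$$
2. *The cooperative market satisfies $V^c/\sqrt\gamma\to s^2$ and $R^c(z\gamma^{-1/4})/\gamma\to\delta_c$, where $\delta_c=Q(\sqrt2\,z/s)$.*
3. *The function $\mathcal E(z,\cdot)$ is convex, strictly decreasing on $(0,\delta_c]$, and equal to $s^2$ on $[\delta_c,1)$. Moreover $\sup_{z,\delta}\mathcal E(z,\delta)=3s^2$.*

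*Proof.* See Appendix A.7.

**Remark 2 (Interpretation of the front).** The function $\psi^2$ is the limiting density of the rescaled backlog $\gamma^{1/4}Y$. The first term of $\mathcal H$ is the variance spent on maintaining that density between gaps. The second is the variance released at gaps. Reducing the cooperative risk by any fixed proportion raises the variance by a fixed proportion. In the limit, any such reduction costs at most a factor $3$, and this constant is sharp. The extreme strategies buy in advance, so that gaps produce dips in demand, which the one-sided measure $R$ does not penalize.

## 5. Conclusion

For Gaussian loads and sufficiently rare gaps, the efficiency-risk tradeoff of [1] holds in the original market with any number of types. In the rare-gap limit, the best variance compatible with a given probability of spikes of order $\gamma^{-1/4}$ is given exactly by $\mathcal E$.

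Several questions remain. We have not proved that the stable linear MPE is unique for $L\ge3$, although our results apply to each one. The condition $\gamma<1/(16L^{12})$ is sufficient, and we do not claim that it is sharp. Finally, our arguments use the freedom to sell as well as buy, and they do not cover nonnegativity constraints on demand.

## Appendix: Proofs

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $L$ and the load distributions. We write
$$w=U-m,\qquad \xi=A-m,\qquad \theta=\Pr(N=1)=\prod_{l\ge2}(1-q_l)\le\gamma^{1/(L-1)}.$$

### A.1 Demand at a gap

Consider an admissible strategy. Let $\|\cdot\|_*$ be the $L^2$ norm conditional on a gap at time $0$. On that event $Y(0)=0$, so
$$w(0)-Y(1-L)=\sum_{t=2-L}^{0}\xi(t)-\sum_{t=2-L}^{-1}w(t).$$
We have $|\xi(t)|\le|m|+\sum_l|d_l(t)|$, and this bound is independent of the arrivals. A gap at $0$ requires $N(0)=1$, an event independent of $\mathcal F_{-1}$. Hence $\|w(t)\|_*^2\le\theta\,\mathbb Ew^2/\gamma$ for $t<0$, and
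$$\|w(0)-Y(1-L)\|_*\le C+L\sqrt{\theta\,\mathbb Ew^2/\gamma}. \tag{4}$$
The gap event depends only on arrivals after time $1-L$, so it is independent of $Y(1-L)$. Thus (4) gives $\mathbb EY^2<\infty$. Stationarity then gives $\mathbb EU=m$ and $\mathbb Ew^2=V$.

### A.2 Proof of Proposition 1

Fix a linear strategy. Given the future arrivals, each future demand is jointly linear in $y$, $g$ and the future loads. The expected payment of a flexible agent $i$ after the current period therefore has the form
$$K_i^o(y)+\ell_i^o(y)+\text{const}.$$
Here the quadratic form $K_i^o$ is the corresponding payment in the zero-load market under $u=F_ox$. The linear form $\ell_i^o$ depends linearly on $(g,\mu)$ and polynomially on $(q,F)$. We often omit $o$.

Let $e_i$ be the $i$th unit vector and put $\lambda_i=K_i(e_i)$. The agent's objective is quadratic in $u_i$, with leading coefficient $1+\lambda_i$. The strategy is an MPE exactly when, for all states and all flexible $i$, we have $1+\lambda_i\ge0$ and
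$$U+u_i=\partial_iK_i(y)+\partial_i\ell_i. \tag{5}$$

**Step 1: one period of the zero-load game.** Let $\mathcal C$ be the closed convex cone of families $J=(J_i^o)_{i\in o}$ of quadratic forms in $x$ such that, for every $o$,

- (a) $J_i^o(x)\le0$ whenever $x_i=0$;
- (b) $\sum_{i\in o}J_i^o(x)\ge0$ for all $x$.

Given $J\in\mathcal C$, let $K_i(y)$ be the expectation of agent $i$'s form $J$ in the next state, where new agents have zero load. Put $K_i=0$ for inflexible agents. By (a), $K_i(y)\le0$ when $y_i=0$. The forms of the new agents are nonpositive at that state, so (b) gives $\sum_iK_i(y)\ge0$. In particular,
$$\lambda_i=K_i(e_i)\ge-\sum_{j\ne i}K_j(e_i)\ge0 .$$
Expanding the quadratic form gives
$$y_i\,\partial_iK_i(y)=K_i(y)-K_i(y-y_ie_i)+\lambda_iy_i^2\ge K_i(y).$$

Suppose that $u$ solves (5) with $\ell=0$. Multiply by $y_i$ and sum over $i$, recalling that $y_i=0$ for inflexible agents. This gives $UY+u\cdot y\ge0$, and so
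$$\Phi(x)=\Phi(u)+\Phi(y)+2(UY+u\cdot y)\ge\Phi(u)+\Phi(y). \tag{6}$$
For $x=0$ this forces $u=0$. The square linear system (5) with $\ell=0$ therefore has a unique solution $u=F_ox$, which is continuous in $(q,J)$. Since $\lambda_i\ge0$, each agent's demand is a best response.

Define $\tilde J_i(x)=u_iU+K_i(y)$ at this solution. Comparison with the demand $x_i$ gives
$$\tilde J_i(x)\le x_i(U+y_i)+K_i(y-y_ie_i)\le x_i(U+y_i).$$
Thus $\tilde J$ satisfies (a), and $\tilde J_i\le2\Phi$ by (6). It satisfies (b) because $\sum_i\tilde J_i=U^2+\sum_iK_i$. So $\Gamma_q:J\mapsto\tilde J$ maps $\mathcal C$ continuously into
$$\mathcal K=\{J\in\mathcal C:\ J_i^o\le2\Phi\text{ for all }o,i\}.$$

**Step 2: a fixed point and its stability.** The set $\mathcal K$ is closed, convex and contains $0$. It is bounded, because (b) turns the upper bounds into lower bounds. By Brouwer's theorem $\Gamma_q$ has a fixed point $J$. Induction on $\tau$ shows that $J_i$ is the expected remaining payment under the associated $F$. Hence $F$ is an MPE of the zero-load market, and it satisfies (1).

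Along any zero-load trajectory, $\Phi(x(t+1))\le\Phi(x(t))-|u(t)|^2$. Each agent clears its backlog within $L$ periods, so Cauchy–Schwarz gives
$$\sum_{j=0}^{L-1}|u(t+j)|^2\ge|x(t)|^2/L .$$
Also $\Phi(x)\le(1+L(L+1)/2)|x|^2\le L^2|x|^2$. For every arrival sequence, therefore,
$$\Phi(x(t+n))\le(1-L^{-3})^{\lfloor n/L\rfloor}\,\Phi(x(t)). \tag{7}$$
This proves stability. It also shows that, for any $g$, summing the responses to past inputs defines a stationary causal trajectory with finite second moments.

**Step 3: every stable linear MPE comes from a fixed point.** Let $(F,g)$ be a stable linear MPE. The part of (5) that is linear in $x$ shows that $F$ is an MPE of the zero-load market. Let $J$ be its family of expected remaining payments. An agent with zero backlog can demand zero, so (a) follows by induction on $\tau$.

Start this market at $(o,x)$. The total payment up to time $n$ is $\sum_{t=0}^nU(t)^2\ge0$. By (a), the agents who arrive after time $0$ have nonpositive expected lifetime payments. Hence
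$$\sum_{i\in o}J_i^o(x)\ge\mathbb E\big[\text{payments after time }n\text{ by agents who arrived by time }n\big].$$
These payments involve fewer than $L$ periods, so the right side tends to zero by stability. This proves (b). Thus $J\in\mathcal C$, and uniqueness in Step 1 gives $J=\Gamma_q(J)\in\mathcal K$. In particular, (1) and (7) hold.

**Step 4: the constant terms.** Fix any fixed point $J$ and its $F$. What remains of (5) is its value at $x=0$. This is a square linear system $Tg=T'\mu$ in the flexible coordinates of $(g_o)_o$, with $T$ and $T'$ continuous in $(q,J)$. We show that $T$ is injective.

Let $Tg=0$. Then $(F,g)$ is an MPE of the zero-load market, and by (7) it has a bounded stationary trajectory. Let $P_i$ be an agent's expected remaining payment. We claim that
$$x_i=0\quad\Longrightarrow\quad P_i\le-u_i^2. \tag{8}$$
This is clear for $\tau=1$. For $\tau\ge2$, demanding zero now and following the strategy afterwards costs $P_i+(1+\lambda_i)u_i^2$. That cost is nonpositive by induction on $\tau$, which proves (8).

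By stationarity, $\mathbb EU^2$ equals the expected total lifetime payment of the agents arriving in one period. This is nonpositive by (8). So $U=0$ almost surely, and all $P_i$ vanish along the trajectory. Applying (8) successively through each agent's stay gives $x=u=0$ almost surely. Hence $g_o=0$ on the set $O_0$ of configurations with positive stationary probability.

Let $O_j$ be the set of configurations from which the chain is almost surely in $O_0$ after $j$ steps. Every configuration lies in $O_L$, and every configuration reachable from $O_{j+1}$ in one or more steps lies in $O_j$. If $g=0$ on $O_j$ and $o\in O_{j+1}$, then $\ell^o=0$, and Step 1 gives $g_o=0$. So $g=0$.

Thus $T$ is invertible, and $g=T^{-1}T'\mu$ completes the equilibrium. The set
$$\{(q,J)\in[0,1]^L\times\mathcal K:\ \Gamma_q(J)=J\}$$
is compact, so $T^{-1}T'$ is bounded on it by a constant depending only on $L$. By Step 3, this bound covers every stable linear MPE. ∎

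### A.3 Proof of Proposition 2

**The coefficients.** Iterate (2) from $k_r=1/r$. The map is monotone and preserves the property of being nonincreasing in $r$. The first step increases no coordinate, since $\bar k_r\le1/(r-1)$. The iterates therefore decrease to a solution. It is positive because $\bar k_r\ge\theta k_{r-1}$. For $r\ge2$,
$$k_r=(1-k_r)\bar k_r,\qquad \bar k_r-k_r=k_r\bar k_r. \tag{9}$$
Set $g_1^c=0$, and for $r\ge2$ solve
$$(1+\bar k_r)g_r^c=\mathbb E\big[k_{r^+}A+g^c_{r^+}\big],$$
where $N$ and $A$ belong to the same period. After division by $1+\bar k_r$, this is a contraction in the maximum norm, so it has a solution.

**Optimality.** The resulting rule has $Y=0$ at gaps. Since $0\le1-k_r\le1-k_L<1$, it defines an admissible strategy. Take any other admissible strategy, with filtration $\mathcal F_t$. If $r(t)=r\ge2$, then
$$\mathbb E[U^c(t+1)\mid\mathcal F_t]=\bar k_r\big((1-k_r)X^c(t)-g_r^c\big)+(1+\bar k_r)g_r^c=U^c(t).$$
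The difference $\Delta=Y-Y^c$ is adapted, square integrable and zero at gaps. Moreover $U(t)-U^c(t)=\Delta(t-1)-\Delta(t)$. By stationarity,
$$\mathbb E[U^c(U-U^c)]=\mathbb E\big[\Delta(t)\big(U^c(t+1)-U^c(t)\big)\big]=0 .$$
Hence $V=V^c+\mathbb E(U-U^c)^2$, which proves optimality and uniqueness.

**The bound on $k_L$.** Let $\pi$ be the stationary law of $r(t)$, so that $\pi_1=\gamma$. Put $\kappa=\sum_r\pi_rk_r=\sum_r\pi_r\bar k_r$. Since $\bar k_1=\bar k_2$, (9) gives
$$\sum_{r\ge2}\pi_rk_r\bar k_r=\gamma(1-\bar k_2). \tag{10}$$
By monotonicity, $(1-\gamma)k_L\bar k_L\le\gamma(1-\bar k_L)$. Multiplying by $1+\bar k_L$ yields $\bar k_L^2\le\gamma$. So $k_L\le\sqrt\gamma$.

**Asymptotics.** We have $\bar k_2\le\theta+k_2$. Thus $k_2^2\le k_2\bar k_2\le\theta$, and $k_2,\bar k_2\to0$.

The variable $r(L-1)$ has law $\pi$ whatever the value of $r(0)$. If $r(0)=L$, then $r(j)\ge2$ for $j\le L-2$. Iterating (9) therefore gives $k_L\ge(1-k_2)^{L-1}\kappa$.

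Next, $k_r\le\bar k_r+\mathbf 1_{\{r=1\}}$. Iterating this gives $\bar k_r\le\kappa+n_r$, where $n_r$ is the expected number of gaps in periods $1,\dots,L-2$ given $r(0)=r$. Since $\sum_r\pi_rn_r=(L-2)\gamma$, (10) implies
$$\gamma(1-\bar k_2)\le\kappa^2+Lk_2\gamma .$$
So $\kappa\ge(1-o(1))\sqrt\gamma$. Together with $(1-o(1))\kappa\le k_L\le\sqrt\gamma$, this gives
$$k_L\sim\kappa\sim\sqrt\gamma. \tag{11}$$
∎

### A.4 Proof of Proposition 3

In either market, given the arrival history $h$, the variable $w(0)$ is Gaussian with some mean $\nu(h)$ and variance $v(h)$. For fixed parameters, $|\nu(h)|$ is bounded by a constant $B$. This follows from (7) in one market and from $1-k_r\le1-k_L$ in the other.

Suppose that $v^*=\operatorname{ess\,sup}v(h)$ is finite and positive. For $0<v'<v^*$ and $M>B$,
$$\Pr(v(h)>v')\,Q\Big(\frac{M+B}{\sqrt{v'}}\Big)\le R(M)\le Q\Big(\frac{M-B}{\sqrt{v^*}}\Big). \tag{12}$$
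So the tail coefficient is $v^*$. In both markets $v^*\ge\sigma_1^2$, because a type 1 agent can arrive at a gap. It remains to estimate $v^*$.

**Non-cooperative market.** A unit load has $\Phi(e_i)=2$, and in the zero-load dynamics $U^2\le\Phi(u)\le\Phi(x)$. By (7), the coefficient of $d_l(-n)$ in $U(0)$ has square at most $2(1-L^{-3})^{\lfloor n/L\rfloor}$. Multiplying by $\sigma_l^2$ and summing over $l$ and $n\ge0$ gives $v(h)\le2L^4S$.

**Cooperative market.** The conditional variance $D(t)=\operatorname{Var}(X(t)\mid h)$ satisfies
$$D(t)=(1-k_{r(t-1)})^2D(t-1)+\sum_lh_l(t)\sigma_l^2 .$$
Define
$$D_L=\frac{S}{1-(1-k_L)^2},\qquad D_r=S_r+(1-k_{r+1})^2D_{r+1}\quad(r<L).$$
Both $S_r$ and $1-k_r$ are nondecreasing, so downward induction gives $D_1\le\dots\le D_L$.

Only types $l\le r(t)$ arrive at $t$, and $r(t-1)\le\min\{r(t)+1,L\}$. Induction from the most recent earlier gap therefore gives $D(t)\le D_{r(t)}$. Also $k_r\ge\bar k_{r+1}$, so by (9),
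$$k_r^2D_r\ge k_r^2(1-k_{r+1})^2D_{r+1}\ge k_{r+1}^2D_{r+1}.$$
Hence $v(h)=k_{r(0)}^2D(0)\le D_1$.

Conversely, let all types arrive for $n$ consecutive periods. In the next $L-1$ periods let exactly the types $1,\dots,r$ arrive, for $r=L-1,\dots,1$ in turn. This pattern has positive probability, and the conditional variance of its last demand tends to $D_1$ as $n\to\infty$. So $v^c=D_1$, which is the formula in (3).

Since $k_j\le1/j$, we have $\Pi_L\ge1/L$. With $k_L\le\sqrt\gamma$, this gives the lower bound in (3). The asymptotic formula follows from $k_2\to0$ and (11).

If $\gamma<1/(16L^{12})$, then (3) gives $v^c>v^{nc}$, so the ratio of the risks diverges. In particular $U^c\ne U^{nc}$, and uniqueness in Proposition 2 gives $V^c<V^{nc}$. ∎

### A.5 Proof of Proposition 4

We use part 2 of Proposition 6, whose proof does not rely on the present one. Every sequence of arrival rates with $\gamma\to0$ has a subsequence along which $\operatorname{Var}A$ converges to a positive limit. Hence $c\sqrt\gamma\le V^c\le C\sqrt\gamma$ for small $\gamma$.

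**Non-cooperative market.** Proposition 1 and (7) give $|\nu(h)|\le C$ and $v(h)\le C$, uniformly in the arrival rates. So $V^{nc}\le C$.

Consider the response to a unit load. After $n=3L^4$ periods, (7) bounds the remaining aggregate backlog in absolute value by $\sqrt{2e^{-3}}<1/2$. The first $n$ aggregate demands therefore sum to at least $1/2$, and their squares sum to at least $1/(4n)$. By stationarity,
$$V^{nc}\ge\mathbb E\,v(h)\ge\frac1{12L^4}\sum_lq_l\sigma_l^2\ge c ,$$
since some $q_l\ge1/2$ when $\gamma$ is small. As $v(h)\le C$, the variance $v(h)$ exceeds a positive constant with probability bounded away from zero. Arguing as in (12),
$$c\,e^{-CM^2}\le R^{nc}(M)\le Ce^{-cM^2}\qquad(M\ge0). \tag{13}$$

**Cooperative market.** Condition on a gap at $0$, and put $n=\lfloor1/(8\kappa)\rfloor$. By (11), $n\ge c\gamma^{-1/2}$. Consider three events.

- The sum of $k_{r(t)}$ over the $n$ periods ending at $1-L$ is at most $1/2$. This event is independent of the gap, and by Markov's inequality it fails with probability at most $1/4$.
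- None of the periods $2-L,\dots,-1$ is a gap. For $t<0$, gaps at both $t$ and $0$ have probability at most $\gamma\theta$. So this event fails with conditional probability at most $L\theta\le1/8$.
- $|\nu(h)|\le\sqrt{8V^c/\gamma}$. Since $\mathbb E\nu^2\le V^c$, this fails with conditional probability at most $1/8$.

All three hold with conditional probability at least $1/2$. Suppose that they do. The $n$ periods contain no gap, because $k_1=1$, so at least $\lfloor n/L\rfloor$ agents arrive during them. Each of their loads enters $U(0)$ with a coefficient that is a product of factors $1-k_{r(t)}$, and this product is at least $\frac12\cdot2^{-(L-2)}$.

Thus $v(h)\ge c\gamma^{-1/2}$ and $|\nu(h)|\le C\gamma^{-1/4}$. It follows that
$$R^c(M)\ge\frac\gamma2\,Q\big(C+C\gamma^{1/4}M\big)\ge c\gamma\,e^{-C\sqrt\gamma M^2}\qquad(M\ge0).$$
For small $\gamma$, this exceeds the upper bound in (13) whenever $M^2$ is at least a sufficiently large multiple of $\log(1/\gamma)$.

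Finally, Chebyshev's inequality gives $R^c(M)\le C\sqrt\gamma$ for $M\ge1$. This is below the lower bound in (13) when $M^2$ is at most a sufficiently small multiple of $\log(1/\gamma)$. ∎

### A.6 Proof of Proposition 5

Equation (2) gives $1-k_2=\alpha$, and (3) then gives $v^c$.

For the equilibrium, let $x$ be the total backlog of the inflexible agents. The flexible agent's continuation form is $\lambda y^2$, where $\lambda\ge0$ does not depend on the current configuration. By (5), its demand is $-ax+(1-2a)d_2$ plus a constant term, with $a=1/(2+2\lambda)\le1/2$. In turn $\lambda=1-q_2a$. So $2q_2a^2-4a+1=0$, and $a$ is the stated root, in agreement with [1, Proposition 1].

The conditional variance of $x$ obeys
$$D(t+1)=h_1(t+1)\sigma_1^2+h_2(t)\big(a^2D(t)+4a^2\sigma_2^2\big).$$
Its essential supremum, approached along long runs of arrivals, is $D^*=(\sigma_1^2+4a^2\sigma_2^2)/(1-a^2)$. The conditional variance of $U(t)$ is $D(t)$ if $h_2(t)=0$, and $(1-a)^2D(t)+(1-2a)^2\sigma_2^2$ otherwise. Substituting $D^*$ gives the two terms in $v^{nc}$.

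Since $\alpha>2a$, we always have $v^c>D^*$. Since $\alpha>1/2$, we have $v^c>\frac43\sigma_1^2+\frac13\sigma_2^2$. The second term in $v^{nc}$ is decreasing in $a$ on $[1/4,3/8]$, which contains the range of $a$. That term is therefore less than $\frac35\sigma_1^2+\frac25\sigma_2^2$.

Both bounds are attained in the limit $q_2\to0$. Their difference is $(11\sigma_1^2-\sigma_2^2)/15$, which proves both assertions. ∎

### A.7 Proof of Proposition 6

Put $\varepsilon=\gamma^{1/4}$ and
$$\eta(t)=\varepsilon Y(t),\qquad \zeta(t)=\eta(t-1)+\varepsilon\xi(t)=\eta(t)+\varepsilon w(t).$$
Constants may now also depend on $s$, $z$ and the fixed functions introduced below.

**Step 1: the variational problem.** Sets of normalized functions with bounded $\mathcal H$ are relatively compact in $L^2$, and $\mathcal H$ is lower semicontinuous. So the minimum is attained. For normalized $\psi$ with $\mathcal H(\psi)<\infty$, integration by parts gives
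$$\mathcal H(\psi)=s^2+\int(s^2\psi'+y\psi)^2dy. \tag{14}$$
Thus $\mathcal H\ge s^2$, with equality exactly when $\psi^2$ is the $\mathcal N(0,s^2/2)$ density. That density has mass $\delta_c$ above $z$. Hence $\mathcal E(z,\delta)=s^2$ exactly when $\delta\ge\delta_c$.

For $0\le p\le1$, Cauchy–Schwarz gives
$$\mathcal H\Big(\sqrt{p\psi_1^2+(1-p)\psi_2^2}\Big)\le p\mathcal H(\psi_1)+(1-p)\mathcal H(\psi_2). \tag{15}$$
So $\mathcal E(z,\cdot)$ is convex, and therefore strictly decreasing on $(0,\delta_c]$.

Let $\psi_-$ be the normalization of $|y|e^{-y^2/(2s^2)}\mathbf 1_{\{y<0\}}$. It is always feasible, and (14) gives $\mathcal H(\psi_-)=3s^2$. Conversely, as $z,\delta\to0$, a subsequence of minimizers converges in $L^2$ to a function vanishing on $[0,\infty)$. Its odd extension is orthogonal to the ground state of $-s^4\,d^2/dy^2+y^2$, whose eigenvalues are $s^2,3s^2,5s^2,\dots$. The limit therefore has $\mathcal H\ge3s^2$. Lower semicontinuity completes part 3.

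**Step 2: consequences of stationarity.** Consider any admissible strategies with $V=O(\varepsilon^2)$. By (4) and $\theta\to0$,
$$\|\varepsilon w(0)-\eta(1-L)\|_*\to0. \tag{16}$$
We have $\|\varepsilon w(0)\|_*^2\le V/\varepsilon^2$, and $\eta(1-L)$ is independent of the gap. So $\mathbb E\eta^2$ is bounded, and the laws of $\eta$ are tight. Pass to a subsequence along which they converge to a law $\rho$. By (16), the law of $\varepsilon w$ conditional on a gap also converges to $\rho$.

Let $\varphi\in C_c^\infty(\mathbb R)$ and $f'=\varphi$. Expanding $f(\zeta(t))$ around $\eta(t-1)$ and around $\eta(t)$ gives, respectively,
$$\mathbb Ef(\zeta)=\mathbb Ef(\eta)+\tfrac12\varepsilon^2s^2\,\mathbb E\varphi'(\eta)+o(\varepsilon^2),$$
$$\mathbb Ef(\zeta)=\mathbb Ef(\eta)+\varepsilon\,\mathbb E[\varphi(\eta)w]+O(\varepsilon^2V).$$
Let $G$ be any event with $\Pr(G^c)=O(\gamma)$. Then $\mathbb E[|w|;G^c]=O(\varepsilon^3)$ by Cauchy–Schwarz. Comparing the two expansions, we obtain
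$$\frac{s^2}2\int\varphi'\,d\rho=\lim\ \mathbb E\big[\varphi(\eta)\,w/\varepsilon;\ G\big]. \tag{17}$$

**Step 3: the lower bound.** In the setting of Step 2, split the sample space into the gap event and the events
$$G=\{\text{no gap},\ |\varepsilon w|\le z\},\qquad G'=\{\text{no gap},\ |\varepsilon w|>z\}.$$
Chebyshev's inequality gives $\Pr(G')=O(\gamma)$. Along a further subsequence, $\mathbb E[w^2;G]/\varepsilon^2\to I$ and $\Pr(G')/\gamma\to I'$. By (17),
$$\Big|\int\varphi'\,d\rho\Big|\le\frac{2\sqrt I}{s^2}\,\|\varphi\|_{L^2(\rho)} .$$
By the Riesz representation theorem, the distributional derivative of $\rho$ is $\beta\rho$ for some $\beta$ with $\|\beta\|_{L^2(\rho)}\le2\sqrt I/s^2$. This derivative is a finite measure, so $\rho$ has a density $\psi^2$ with $\psi\ge0$. The derivative $\beta\psi^2$ is then an integrable function, so the density is absolutely continuous.

For $p>0$, the derivative of $\sqrt{\psi^2+p}$ is bounded in absolute value by $|\beta|\psi/2$. Letting $p\downarrow0$ gives $\psi\in H^1$ and $s^4\int\psi'^2\le I$.

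Now
$$\frac V{\varepsilon^2}\ge\frac{\mathbb E[w^2;G]}{\varepsilon^2}+\|\varepsilon w(0)\|_*^2+z^2\,\frac{\Pr(G')}\gamma .$$
Along the subsequence, weak convergence of the conditional laws therefore gives
$$\liminf\frac V{\varepsilon^2}\ge\mathcal H(\psi)+z^2I',\qquad \int_z^\infty\psi^2\le\liminf\frac{R(z/\varepsilon)}\gamma. \tag{18}$$
If $R(z/\varepsilon)\le\delta\gamma$, then $\psi$ is feasible. This proves the lower bound in part 1, since subsequences with $V/\varepsilon^2\to\infty$ satisfy it trivially.

**Step 4: strategies that approach the bound.** Take a nonnegative minimizer. Mixing it with $\psi_-$ as in (15) makes the tail constraint strict, at an arbitrarily small increase in $\mathcal H$. Next truncate it smoothly, mollify, add a small positive multiple of $e^{-y^2}$, and normalize. We obtain a smooth $\psi>0$, proportional to $e^{-y^2}$ outside a compact set, with $\int_z^\infty\psi^2<\delta$ and with $\mathcal H(\psi)$ as close to $\mathcal E(z,\delta)$ as we wish.

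The function $b=-s^2\psi'/\psi$ is Lipschitz, and $b(y)-2s^2y$ is bounded. Use the rule
$$U=m+\varepsilon\,b\big(\varepsilon(X-m)\big)\ \text{ outside gaps},\qquad U=X\ \text{ at gaps}.$$
The backlog is a function of the inputs since the last gap, so this defines a stationary causal process.

Outside gaps $\eta=\zeta-\varepsilon^2b(\zeta)$, and at gaps $\eta=0$. For small $\varepsilon$, in both cases,
$$|\eta|\le(1-2s^2\varepsilon^2)|\zeta|+C\varepsilon^2 .$$
By convexity, $\eta^4\le(1-2s^2\varepsilon^2)\zeta^4+C\varepsilon^2$. Since $\xi(t)$ is centered and has a bounded fourth moment,
$$\mathbb E[\zeta(t)^4\mid\mathcal F_{t-1}]\le\eta(t-1)^4+C\varepsilon^2\big(1+\eta(t-1)^2\big)\le(1+s^2\varepsilon^2)\,\eta(t-1)^4+C\varepsilon^2 .$$
Consequently
$$\mathbb E[\eta(t)^4\mid\mathcal F_{t-1}]\le(1-s^2\varepsilon^2)\,\eta(t-1)^4+C\varepsilon^2 .$$
The process started from zero at time $-n$ thus has fourth moments bounded by $C$. It agrees with the stationary process from its first gap onward. By Fatou's lemma, the stationary process satisfies $\mathbb E\eta^4+\mathbb E\zeta^4\le C$. In particular it is admissible.

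Periods without a gap contribute at most $\varepsilon^2\mathbb Eb(\zeta)^2\le C\varepsilon^2$ to $V$. By (4), gaps contribute at most $C\varepsilon^2+2L^2\theta V$. Since $\theta\to0$, we get $V=O(\varepsilon^2)$, and Step 2 applies.

Take $G=\{\text{no gap}\}$ in (17). On this event $w/\varepsilon=b(\zeta)$, and $\zeta-\eta\to0$ in $L^2$. So every subsequential limit $\rho$ satisfies
$$\frac{s^2}2\int\varphi'\,d\rho=\int\varphi\,b\,d\rho\qquad(\varphi\in C_c^\infty).$$
This says that $\psi^{-2}\rho$ has zero distributional derivative. Hence $\rho=\psi^2dy$. The fourth-moment bounds give uniform integrability, so with (16),
$$\limsup\frac V{\varepsilon^2}\le\int(b^2+y^2)\psi^2\,dy=\mathcal H(\psi).$$

Outside gaps, a spike above $z/\varepsilon$ has probability at most $\varepsilon^8\mathbb Eb(\zeta)^4/z^4=O(\gamma^2)$. Therefore
$$R(z/\varepsilon)/\gamma\to\int_z^\infty\psi^2<\delta .$$
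The strategies are eventually feasible, which completes part 1.

**Step 5: the cooperative market.** Part 1 with $\delta=\delta_c$ gives $\limsup V^c/\varepsilon^2\le s^2$. By (14) and (18), $V^c/\varepsilon^2\to s^2$, and every subsequential limit in Step 3 has $I'=0$ and $\rho=\mathcal N(0,s^2/2)$. Spikes outside gaps thus have probability $o(\gamma)$, and $R^c(z/\varepsilon)/\gamma\to\rho(z,\infty)=\delta_c$. This is part 2. ∎

## References

[1] Q. Huang. *Efficiency-Risk Tradeoffs in Dynamic Oligopoly Markets – with application to electricity markets.* S.M. thesis, MIT, 2013. arXiv:1209.0229.

[2] Q. Huang, M. Roozbehani and M. A. Dahleh. Efficiency-risk tradeoffs in electricity markets with dynamic demand response. *IEEE Transactions on Smart Grid* 6, 2015.

[3] R. Burra, C. Singh and J. Kuri. Service scheduling for random requests with deadlines and linear waiting costs. *IEEE Transactions on Network Science and Engineering* 8(3):2355–2371, 2021.

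[4] R. Burra, C. Singh and J. Kuri. Service scheduling for random requests with quadratic waiting costs. arXiv:2202.00870.

[5] Y. Nakahira, A. Ferragut and A. Wierman. Generalized exact scheduling: a minimal-variance distributed deadline scheduler. arXiv:2004.12280.

[6] N. Chen, L. Gan, S. H. Low and A. Wierman. Distributional analysis for model predictive deferrable load control. arXiv:1403.6887.

[7] L.-B. Fiechtner and J. Blanchet. Strategic index reconstitution: differential games, closed-loop equilibria and mean-field dynamics. arXiv:2609.15901.

[8] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal* 29, 1962.

[9] C. J. Holland. A new energy characterization of the smallest eigenvalue of the Schrödinger equation. *Communications on Pure and Applied Mathematics* 30, 1977.

[10] M. P. Leighton, J. M. Betancourt, T. Emonet, B. B. Machta and M. C. Abbott. Passive entropy rate bounds the information required for feedback control. arXiv:2607.16639.

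[11] J. Cai, M. Rosenbaum and P. Tankov. Asymptotic lower bounds for optimal tracking: a linear programming approach. arXiv:1510.04295.

[12] P. J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics* 35, 1964.
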